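\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{thm}{\bf Theorem}
\newenvironment{pf}{\par\noindent{\it Proof:}\quad}{\hfill$\square$\par\smallskip}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for FedCross via Round-Level Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedCross is a Federated Learning (FL) method that trains several models on randomly assigned clients and mixes them in pairs. Its authors state an $O(1/t)$ convergence bound for smooth, strongly convex losses, which they derive by following the distance to the optimum through every local step. We give a shorter proof that follows the global loss and updates it once per round. Random assignment makes a whole round act as one stochastic gradient step, and mixing cannot increase the mean of a convex loss. One lemma and a brief induction then give the published inequality, with its exact constants, whenever a round has $E\ge2$ local steps. Our bound is stronger: it is linear rather than quadratic in $E$ and has no heterogeneity or initialization term. For the remaining value $E=1$, we show that the published inequality is false and prove a corrected one.
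\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients train a model together while keeping their data private. The standard method, FedAvg~\cite{fedavg}, merges all local models into one after every round. FedCross, due to Hu et al.~\cite{fedcross}, keeps several \emph{middleware models} instead. In each round, every model is trained for $E$ steps on a random client and is then mixed with one partner. Their mean is formed only for deployment.

The main theorem of~\cite{fedcross} bounds the expected excess loss of this mean by $O(1/t)$ after $t$ steps. Its argument is adapted from the FedAvg analysis of Li et al.~\cite{li} and measures progress by squared distance to the optimum. Each step then produces client losses evaluated at different points, and most of the work goes into comparing these with the local and global minima. This raises a question: \emph{is there a measure of progress for which no such comparison is needed?}

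We show that the mean global loss of the middleware models is such a measure. The client that receives a model is uniformly random, so its first gradient is unbiased for the global loss. Its later gradients have almost the same mean, since the model moves little within a round. The usual descent argument for Stochastic Gradient Descent (SGD) therefore applies to the round as a whole.

Our contributions are the following:
\begin{itemize}
\item We prove the FedCross bound for all $E\ge2$ from a single descent lemma, under weaker assumptions and with a smaller right-hand side.
\item We show that the bound fails for $E=1$, and we prove a corrected bound for that case.
\item We show that the random dispatch in the FedCross algorithm cannot be omitted from the analysis.
\end{itemize}

Section~\ref{sec:pre} recalls the algorithm, its theorem and earlier analyses. Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:disc} treats the boundary cases, and Section~\ref{sec:end} concludes.

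\section{Preliminaries and Related Work}\label{sec:pre}

\subsection{Preliminaries}

There are $N$ clients with losses $f_1,\dots,f_N:\mathbb{R}^d\to\mathbb{R}$. The global loss $F=\frac1N\sum_k f_k$ has minimizer $w^\star$ and minimum $F^\star$. FedCross~\cite[Algorithm~1]{fedcross} starts from $K\le N$ given models $w_0^1,\dots,w_0^K$. The round that begins at time $t\in\{0,E,2E,\dots\}$ has three steps.

\begin{itemize}
\item \textbf{Step 1 (Dispatch):} Independently of the past, the server draws $K$ clients uniformly, shuffles them, and sends one model to each. Thus the client $c$ of any given model is uniform on $\{1,\dots,N\}$, also when $K=N$.
\item \textbf{Step 2 (Training):} The client $c$ of model $i$ sets $x_0=w_t^i$, computes
\[
x_{j+1}=x_j-\eta_{t+j}\,g_j\qquad(0\le j<E),
\]
where $g_j$ is a stochastic gradient of $f_c$ at $x_j$, and returns $v^i=x_E$.
\item \textbf{Step 3 (Cross-aggregation):} The server sets
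\[
w_{t+E}^i=\alpha v^i+(1-\alpha)v^{\pi(i)}.
\]
\end{itemize}
The deployed model is $\overline w_t=\frac1K\sum_i w_t^i$. We allow any $\alpha\in[0,1]$ and any permutation $\pi$, which may change from round to round. The theorem of Hu et al.\ concerns $K=N$, $\alpha\in[\frac12,1)$ and their in-order strategy, in which $\pi$ is a cyclic shift.

For $L$-smooth, $\mu$-strongly convex losses and stochastic gradients of second moment at most $G^2$, that theorem~\cite[Theorem~1]{fedcross} asserts that, after $r$ rounds and $t=rE$ steps,
\begin{equation}\label{eq:orig}
\Ex F(\overline w_t)-F^\star\le
\frac{L}{2\mu(t+\lambda)}\Big[\frac{4B}{\mu}+\frac{\mu(\lambda+1)}{2}\Delta_1\Big].
\end{equation}
Here $\eta_t=\frac{2}{\mu(t+\lambda)}$, $\Delta_1=\Ex\|\overline w_1-w^\star\|^2$, and
\[
B=10L\Gamma+4(E-1)^2G^2,
\]
where $\Gamma=F^\star-\frac1N\sum_k\min f_k\ge0$ measures heterogeneity. The offset is fixed in their proof as
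\begin{equation}\label{eq:lambda}
\lambda=\max\{10L/\mu,\,E\}-1.
\end{equation}

\subsection{Related Work on FL Convergence}

The analyses closest to ours fall into three groups.

\emph{Step-level distance analyses} follow the distance to $w^\star$ after every SGD step. Stich~\cite{stich} treats local SGD in this way, and Li et al.~\cite{li} treat FedAvg on heterogeneous data. The argument in~\cite{fedcross}, which is the only earlier one for FedCross that we know, belongs here. The same bound is stated for the layer-recombination method FedMR~\cite{fedmr}.

\emph{Round-level analyses} regard several small steps as one perturbed large step. This idea appears in the study of incremental methods by Nedi\'c and Bertsekas~\cite{nedic}. In FL it is used by Karimireddy et al.~\cite{scaffold} and, for a model handed from client to client, by Li and Lyu~\cite{sfl}. These two FL analyses do not assume bounded gradients, and they need separate lemmas on client drift.

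\emph{Function-value analyses} combine smoothness with the Polyak--\L{}ojasiewicz inequality. Our template is the SGD proof of Karimi, Nutini and Schmidt~\cite[Theorem~4]{karimi}. Haddadpour and Mahdavi~\cite{haddad} use this inequality for local SGD, where they also bound the distance of the local models from their average.

We borrow the ideas of the last two groups, but invoke none of their theorems. What we add is the observation that, in FedCross, these ideas can be applied to each middleware model separately, after which convexity accounts for the whole interaction between models.

\section{Our Proof}\label{sec:proof}

\subsection{Notations and Assumptions}

For $t$ a multiple of $E$, our measure of progress is
\[
\delta_t=\frac1K\sum_{i=1}^K\Ex F(w_t^i)-F^\star .
\]

\begin{assumption}\label{a1}
Every $\nabla f_k$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
$F$ is $\mu$-strongly convex, with $\mu>0$.
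\end{assumption}
\begin{assumption}\label{a3}
For every model and every round, $g_j$ has conditional mean $\nabla f_c(x_j)$ given $c$ and the past, and $\Ex\|g_j\|^2\le G^2$.
\end{assumption}

These ask no more than~\cite{fedcross}, whose ``$\mu$-convexity'' is used there as strong convexity of every $f_k$, and which also assumes a variance bound. As in~\cite{li}, we need the bound $G$ only along the iterates. A bound on all of $\mathbb{R}^d$ would contradict strong convexity~\cite{nguyen}. The iterates are square integrable, so all expectations below are finite.

We use $\mu\le L$ and two textbook inequalities:
\begin{gather}
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2,\label{eq:smooth}\\
2\mu\,(F(x)-F^\star)\le\|\nabla F(x)\|^2.\label{eq:pl}
\end{gather}
The first comes from integrating $\nabla F$ along a segment. The second is the Polyak--\L{}ojasiewicz inequality. It follows by minimizing over $y$ both sides of $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2$.

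\subsection{Proof of the Key Lemma}

\begin{lemma}[One round]\label{lem}
Let $t$ be a multiple of $E$ and let $H=\eta_t+\dots+\eta_{t+E-1}$. Then
\[
\delta_t\le\frac{G^2}{2\mu}
\quad\text{and}\quad
\delta_{t+E}\le(1-2\mu H)\,\delta_t+\tfrac32LG^2H^2 .
\]
\end{lemma}

\begin{pf}
Fix a model, use the notation of Step~2, and put $p=\nabla F(x_0)$. Since $c$ is uniform and independent of $x_0$,
\begin{equation}\label{eq:unbiased}
\Ex[g_0\mid x_0]=\Ex[\nabla f_c(x_0)\mid x_0]=p .
\end{equation}
By \eqref{eq:pl} and Jensen's inequality,
\begin{equation}\label{eq:p}
2\mu\,(\Ex F(x_0)-F^\star)\le\Ex\|p\|^2\le G^2 .
\end{equation}
Averaging over the models gives the first claim.

The triangle inequality in mean square gives $\Ex\|x_j-x_0\|^2\le G^2H^2$ for $j\le E$. Hence, by \eqref{eq:unbiased}, Cauchy--Schwarz and Assumption~\ref{a1},
\begin{align*}
\Ex\langle p,g_j\rangle
&=\Ex\|p\|^2+\Ex\langle p,\nabla f_c(x_j)-\nabla f_c(x_0)\rangle\\
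&\ge\Ex\|p\|^2-G\cdot LGH .
\end{align*}
Applying \eqref{eq:smooth} to $x_E-x_0=-\sum_j\eta_{t+j}g_j$ now yields
\begin{equation}\label{eq:descent}
\Ex F(x_E)\le\Ex F(x_0)-H\,\Ex\|p\|^2+\tfrac32LG^2H^2 .
\end{equation}
Insert the left half of \eqref{eq:p} and average over the models. This gives the second claim, because $F$ is convex and $\pi$ is a permutation, so that $\sum_iF(w^i_{t+E})\le\sum_iF(v^i)$.
\end{pf}

\subsection{Proof of the Convergence Theorem}

\begin{thm}\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\eta_t=\frac{2}{\mu(t+\lambda)}$ with $\lambda>0$. For every $t=rE$,
\begin{equation}\label{eq:main}
\Ex F(\overline w_t)-F^\star\le\frac{\theta}{t+\lambda},
\quad
\theta=\max\Big\{\lambda\delta_0,\frac{3ELG^2}{\mu^2}\Big\}.
\end{equation}
If $E\ge2$ and $\lambda$ is given by \eqref{eq:lambda}, then $\theta=3ELG^2/\mu^2$, and \eqref{eq:orig} holds even with its $\Delta_1$ term deleted.
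\end{thm}

\begin{pf}
By convexity $\Ex F(\overline w_t)-F^\star\le\delta_t$, so it suffices to prove $\delta_t\le\theta/(t+\lambda)$. This holds at $t=0$. Assume it at $t$, put $s=t+\lambda$, and note that
\[
\frac{2E}{s+E}\le\mu H\le\frac{2E}{s}.
\]
If $s\le4E$, the first bound of Lemma~\ref{lem} gives
\[
\delta_{t+E}\le\frac{G^2}{2\mu}\le\frac{\theta}{6E}\le\frac{\theta}{s+E}.
\]
If $s>4E$, then $1-2\mu H\ge0$ and $\frac32LG^2H\le\mu\theta/s$, so the second bound gives
\[
\delta_{t+E}\le(1-\mu H)\frac\theta s
\le\Big(1-\frac{E}{s+E}\Big)\frac\theta s=\frac{\theta}{s+E}.
\]
This proves \eqref{eq:main}.

For $E\ge2$, the choice \eqref{eq:lambda} has $\lambda\le5EL/\mu$. Since $\delta_0\le G^2/(2\mu)$, the second entry of $\theta$ is the maximum. Finally, $3E\le8(E-1)^2$ gives $\theta\le2LB/\mu^2$, so $\theta/(t+\lambda)$ is at most the $B$ term of \eqref{eq:orig}.
\end{pf}

In the setting of \eqref{eq:orig} with $E\ge2$, Theorem~\ref{thm} says that the error after $r\ge1$ rounds is at most $3LG^2/(\mu^2r)$. This is the SGD rate with one step per round. The proof never introduces the local minima or $\Gamma$, so the long one-step estimate of~\cite[Lemma~III.5]{fedcross} and its four auxiliary terms disappear. It also does without the conditions $\eta_t\le1/(4L)$ and $\eta_t\le2\eta_{t+E}$, full participation, and a common initial model.

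The induction in~\cite{fedcross} starts at time $1$. If training is taken to start there, so that the first round has $E-1\ge1$ steps, \eqref{eq:orig} still follows. Indeed, $E+\lambda\le6EL/\mu$ gives $\delta_E\le G^2/(2\mu)\le\theta/(E+\lambda)$ for $\theta=3ELG^2/\mu^2$, and our induction can begin at $t=E$.

\section{Discussion}\label{sec:disc}

This section is not needed for Theorem~\ref{thm}. It shows that \eqref{eq:orig} is false for $E=1$ and false without random dispatch, so no proof could cover those cases.

\subsection{A Single Local Step}

Let $E=1$, $K=N$ and $f_k(w)=w^2/2$ on $\mathbb{R}$ for all $k$. Take stochastic gradients $w+\xi$ with independent uniform signs $\xi$, and start all models at $0$. Then $L=\mu=1$, $\lambda=9$ and $B=0$. The iterates stay in $[-1,1]$, so $G=2$ is valid. Inequality \eqref{eq:orig} becomes
\[
\Ex\,\overline w_t^{\,2}\le\frac{5\Delta_1}{t+9},
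\qquad\Delta_1=\Ex\,\overline w_1^{\,2}=\frac{4}{81N},
\]
which fails at $t=1$. One cause is that the last equality in the proof of~\cite[Theorem~1]{fedcross} halves the coefficient of $\Delta_1$. Restoring that coefficient is not enough, since
\[
\Ex\,\overline w_2^{\,2}=\frac{16}{25}\Delta_1+\frac1{25N}>\Delta_1 .
\]
A variance term is missing as well.

The bound \eqref{eq:main} remains valid for $E=1$. The standard SGD argument (see, e.g.,~\cite{gower}) also gives a bound of the same shape as \eqref{eq:orig}. Write $D_t=\frac1K\sum_i\Ex\|w_t^i-w^\star\|^2$. The base case in~\cite{fedcross} takes $D_1=\Delta_1$.

\begin{proposition}
Let Assumptions~\ref{a1}--\ref{a3} hold with $E=1$, $\Gamma<\infty$ and gradient variance at most $\sigma^2$. Let $\eta_t=\frac{2}{\mu(t+\lambda)}$ with $\lambda\ge2L/\mu$, and put $C=2L\Gamma+\sigma^2$. For $t\ge1$,
\[
\Ex F(\overline w_t)-F^\star\le\frac{L}{2(t+\lambda)}
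\max\Big\{\frac{4C}{\mu^2},(\lambda+1)D_1\Big\}.
\]
\end{proposition}

\begin{pf}
Fix a model and put $\varepsilon=\Ex F(x_0)-F^\star$. Smoothness gives $\|\nabla f_k\|^2\le2L(f_k-\min f_k)$, so $\Ex\|g_0\|^2\le2L\varepsilon+C$. By \eqref{eq:unbiased} and strong convexity,
\[
\Ex\langle g_0,x_0-w^\star\rangle\ge\varepsilon+\tfrac\mu2\,\Ex\|x_0-w^\star\|^2 .
\]
Insert both bounds into the expansion of $\Ex\|x_0-\eta_tg_0-w^\star\|^2$. The coefficient of $\varepsilon$ is $-2\eta_t(1-L\eta_t)\le0$. By convexity, cross-aggregation does not increase the mean squared distance to $w^\star$, so
\[
D_{t+1}\le(1-\mu\eta_t)D_t+\eta_t^2C .
\]
Let $M$ be the maximum in the statement and $s=t+\lambda$. The bound $D_t\le M/s$ holds at $t=1$, and it implies $D_{t+1}\le M(s-1)/s^2\le M/(s+1)$. Finally, $\Ex F(\overline w_t)-F^\star\le\delta_t\le\frac L2D_t$ by \eqref{eq:smooth} at $x=w^\star$.
\end{pf}

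\subsection{The Role of Random Dispatch}

The algorithm in~\cite{fedcross} shuffles the clients in every round, but its analysis writes $f_i$ for the loss seen by model $i$. If this is read as a permanent assignment, \eqref{eq:orig} fails.

Take $N=K=E=2$, exact gradients, initial models $0$, and
\[
f_1(w)=\tfrac12(w-1)^2,\qquad f_2(w)=(w+1)^2 .
\]
Then $\mu=1$, $L=2$, $\lambda=19$ and $w^\star=-1/3$. For every $\alpha\in[0,1]$ the iterates stay in $[-1,1]$, so $G=4$ is valid. The right side of \eqref{eq:orig} does not depend on $\alpha$ and tends to $0$. For $\alpha=1$ the two models tend to $1$ and $-1$, because $\sum_t\eta_t=\infty$. The left side then tends to $F(0)-F^\star=1/12$, so \eqref{eq:orig} is violated at some $t=rE$. At this $t$ the left side is a polynomial in $\alpha$. The violation therefore persists for all $\alpha<1$ close enough to $1$.

In the original argument, the gap is at the end of the proof of Lemma~III.5, where a term of order $\eta_t\Gamma$ is absorbed into $10\eta_t^2L\Gamma$. With a permanent assignment, the method is a form of decentralized SGD, for which the known bounds depend on the mixing rate~\cite{koloskova}.

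\subsection{Limitations}

Like the theorem in~\cite{fedcross}, ours assumes strong convexity and bounded second moments, and it shows no speedup in $K$. Neither theorem covers the similarity-based choices of partner, for which $\pi$ need not be a permutation.

\section{Conclusions}\label{sec:end}

Measured by the global loss, a round of FedCross is a perturbed SGD step for each model, followed by a mixing step that cannot increase the mean loss. This gives a short proof of the published bound, with a smaller right-hand side, for every $E\ge2$. For $E=1$ the published bound is false, and we have proved a corrected version.

\end{document}
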